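## Letter

Claude

*Autonomous unpublished manuscript*

# Unique Trajectories in Fixed-Time Nash Equilibrium Seeking: A Sharp Smoothness Threshold for Exact Estimates and Lower Exponent at Most 1/2

Dear Editor,

This letter asks whether the initial state determines the trajectory of the fixed-time Nash equilibrium (NE) seeking algorithm of Sun *et al*. [1]. The games are strongly monotone, with scalar actions and a Lipschitz pseudo-gradient. Suppose that the estimates are initially exact and that the signum gain is large enough to keep them so. We prove that the trajectory is then unique if the costs are $C^3$. Lipschitz second derivatives are not enough: we construct a three-player game in which two trajectories leave the same state and reach the NE at different times. If the square root in the action law is replaced by a power $q\le 1/2$, the threshold lies at $2+q/(1-q)$ derivatives. With inexact estimates, uniqueness can fail even for $C^\infty$ costs.

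Consensus-based NE seeking [2] has been accelerated to finite-time [3] and fixed-time [1], [4] convergence by non-Lipschitz feedback. Such feedback falls outside the Picard theorem, while the classical settling-time function [5] presupposes forward uniqueness. Uniqueness is known for flows normalized by the norm of the full gradient [6], which are singular only at the equilibrium. A player-wise law is singular wherever any one marginal cost vanishes. The stability analysis in [1] does not address uniqueness, and the recent work [7] states its results for all maximal solutions.

The closest uniqueness results concern related nonsmooth systems. Those for doubly nonlinear equations [8], rate-independent systems [9], and index-one differential variational inequalities [10] use a symmetry that corresponds here to a potential game. A sharp regularity condition for quasivariational inequalities was found in [11]. Without symmetry, linear relay systems were treated within a restricted solution class in [12], and a spiraling input was shown to destroy uniqueness for oblique reflection in [13].

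Two difficulties arise in the present problem. First, several marginal costs can vanish together, at unrelated rates. Second, the difference of two solutions obeys a linear system with unbounded time-varying diagonal gains, and such gains can destabilize a nonsymmetric positive definite matrix.

The contributions are threefold. First, for exact estimates and $q\le1/2$, uniqueness is proved for any number of players, without symmetry, diagonal dominance, or transversality. Second, the smoothness assumption is shown to be sharp, including at the endpoint. Third, inexact estimates are shown to cause a different kind of branching, which $C^\infty$ costs do not prevent. Both counterexamples are compatible with the gain conditions of [1]. They do not contradict its convergence theorem.

**Preliminaries:** Write $\mathrm{sig}^r(s)=|s|^r\mathrm{sign}(s)$. Scalar functions act on vectors componentwise, and $v_S$, $M_{ST}$ denote subvectors and submatrices. Player $i\in\{1,\dots,N\}$ has action $x_i\in\mathbb R$ and cost $J_i(x)$. Let $G_i=\partial J_i/\partial x_i$, and let $H$ be the Jacobian of $G$. The assumptions of [1] are as follows.

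Assumption 1: The communication graph, with weights $a_{ij}$, is undirected and connected.

Assumption 2: Each $J_i$ is $C^2$, and there are $m,L>0$ with $H+H^T\ge2mI$ and $\|H\|\le L$ everywhere.

The NE $x^*$ is then the unique zero of $G$. With $y_i$ denoting player $i$'s estimate of $x$, consider

$$\dot x_i=-\phi(G_i(y_i)),\qquad \phi=\eta_1\mathrm{sig}^p+\eta_2\mathrm{sig}^q \tag{1}$$

$$\dot y_{ij}=-\Psi(\xi_{ij}),\qquad \xi_{ij}=\sum_{k}a_{ik}(y_{ij}-y_{kj})+a_{ij}(y_{ij}-x_j). \tag{2}$$

Here $0<q<1<p$, $\eta_1,\eta_2>0$, and $\Psi=c_0\,\mathrm{sign}+\sum_k c_k\mathrm{sig}^{r_k}$, where the sum is finite and nonempty and all constants are positive. The algorithm of [1] has $p=2$ and $q=1/2$. Solutions are understood in Filippov's sense, forward in time. With exact estimates, (1) becomes

$$\dot x=-\phi(G(x)). \tag{3}$$

Define $\psi=\phi^{-1}$, $\Phi(s)=\int_0^s\phi$, and

$$\alpha=\frac{q}{1-q}.$$

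The function $\psi$ is $C^1$, and smooth away from $0$. Direct differentiation gives, for some $k_0>0$,

$$\psi'(u)\sim k_0|u|^{1/\alpha},\qquad u\psi''(u)/\psi'(u)\to1/\alpha\qquad(u\to0). \tag{4}$$

Hence $(\psi')^\alpha$ is locally Lipschitz. With $\kappa=(1+\alpha)(p-q)$, the rescaled law is

$$\phi_\tau(s):=\tau^{-\alpha}\phi(\tau^{1+\alpha}s)=\eta_2\mathrm{sig}^q(s)+\eta_1\tau^\kappa\mathrm{sig}^p(s), \tag{5}$$

and we set $\phi_0=\eta_2\mathrm{sig}^q$. We also use

$$B_\phi(g,\gamma)=\sum_i\int_{\gamma_i}^{g_i}(\phi(s)-\phi(\gamma_i))\,ds,$$

which is positive unless $g=\gamma$ and is at most $(\phi(g)-\phi(\gamma))^T(g-\gamma)$. The function $B_{\phi_0}$ is defined likewise.

The additional smoothness needed for uniqueness is the following.

Assumption 3: Either $q=1/2$ and $H$ is $C^1$, or $q<1/2$ and $\|H(x)-H(x')\|=o(\|x-x'\|^\alpha)$ as $\|x-x'\|\to0$, uniformly on bounded sets.

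Remark 1: Assumption 3 holds for every $q\le1/2$ if the costs are $C^3$. For $q<1/2$, it suffices that they are locally $C^{2,\beta}$ for some $\beta>\alpha$.

The next lemma uses the two Lyapunov functions of [1]. Let $V_1=\sum_i\Phi(G_i(x))$ and $\Omega=\{x:V_1<\Phi(\psi(c_0))\}$. The set $\Omega$ increases to $\mathbb R^N$ as $c_0\to\infty$.

Lemma 1: Under Assumptions 1 and 2, every solution of (3) reaches $x^*$ in a fixed time and stays there. If $x(0)\in\Omega$ and $y_i(0)=x(0)$ for all $i$, the solutions of (1) and (2) are exactly the solutions of (3) together with $y_i\equiv x$.

Proof: Along (3), for some $k>0$,
$$\dot V_1\le-m\|\phi(G)\|^2\le-k\big(V_1^{2q/(1+q)}+V_1^{2p/(1+p)}\big).$$
Integration gives the first claim and shows that $\Omega$ is invariant. On $\Omega$, one has $\|\phi(G)\|_\infty<c_0$.

Put $e=y-\mathbf 1_N\otimes x$. Then $\xi=Qe$ with $Q$ symmetric positive definite [1, Lemma 2]. At $e=0$, the admissible values of $\dot y$ fill the cube $[-c_0,c_0]^{N^2}$, so $y_i\equiv x$ is admissible. Conversely,
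$$\frac{d}{dt}\tfrac12e^TQe\le-(c_0-\|\dot x\|_\infty)\|\xi\|_1,$$
which is nonpositive near any time when $e=0$ and $x\in\Omega$. Thus $e\equiv0$. ■

For $\alpha\le1$, let $[r]_\tau$ be the $\alpha$-Hölder seminorm of $r$ on $[0,\tau]$. Call $r$ *flat* if $r(0)=0$ and $[r]_\tau\to0$ as $\tau\downarrow0$. Two facts will be used, with asymptotics taken as $t\downarrow0$.

(F1) A continuous $r$ with $r(0)=0$ and $\dot r=o(t^{\alpha-1})$ is flat. This follows from $t^\alpha-s^\alpha\le(t-s)^\alpha$.

(F2) If $h$ is $\alpha$-Hölder, $w$ is continuous, $h(0)=w(0)=0$, and $\dot w=O(t^{q-1})$, then $hw$ is flat. Indeed, its increment on $[s,t]$ is at most $Ct^q(t-s)^\alpha+Cs^\alpha(t^q-s^q)\le2Ct^q(t-s)^\alpha$.

**Main results:** Three lemmas precede the uniqueness theorem. The first is a bound that holds however widely the time scales of the players differ.

Lemma 2: For given $n,m,L$, there are $\delta,K>0$ with the following property. Let $M(t)\in\mathbb R^{n\times n}$ satisfy $M+M^T\ge2mI$ and $\|M\|\le L$. Let $\Lambda=\mathrm{diag}(\lambda_i(t))$, where each $\lambda_i$ is positive and $\delta$-Lipschitz. If $v$ is absolutely continuous, $v(0)=0$, and
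$$\frac{d}{dt}(\Lambda v)=-Mv+h,\qquad\|h\|\le\bar h,$$
almost everywhere, then $\|v\|\le K\bar h$.

Proof: Take $\delta=m/(2n+2)$ and $R=16nL^2/m^2$. For each nonempty $S\subseteq\{1,\dots,n\}$, define
$$\ell_S=\sum_{i\in S}\lambda_i,\qquad \mu_S=\frac1{\ell_S}\sum_{i\in S}\lambda_iv_i^2\le\|v_S\|^2.$$
Differentiation yields
$$\begin{aligned}\ell_S\dot\mu_S&=2v_S^T(h-Mv)_S-\sum_{i\in S}\dot\lambda_i(v_i^2+\mu_S)\\&\le-\tfrac32m\|v_S\|^2+2\|v_S\|(L\|v_{S^c}\|+\bar h).\end{aligned}$$

Let $U=\max_SR^{|S|}\mu_S$. Suppose that $U>0$ and that $S$ attains the maximum. For $j\notin S$, the number $\mu_{S\cup\{j\}}$ is a convex combination of $\mu_S$ and $v_j^2$, and it is at most $\mu_S/R$. Therefore $v_j^2\le\mu_S/R$, so $L\|v_{S^c}\|\le m\|v_S\|/4$ and
$$\ell_S\dot\mu_S\le-m\|v_S\|^2+2\bar h\|v_S\|.$$
Consequently, $\dot U<0$ at almost every time when $U>R^n(2\bar h/m)^2$. Since $U(0)=0$ and $\|v\|^2\le nU/R\le U$, one can take $K=2R^{n/2}/m$. ■

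Lemma 3: Let $q\le1/2$, let $M(t)$ be $\alpha$-Hölder with $M+M^T\ge2mI$, and let $f$ be flat. For every solution of

$$\dot g=-M(t)\phi(g)+f(t),\qquad g(0)=0, \tag{6}$$

the function $u=\phi(g)$ is flat.

Proof: The critical exponent needs a separate argument.

Case 1: $q=1/2$, so $\alpha=1$. We construct one flat solution and compare $u$ with it by the relative energy method [14].

Let $\ell$ be a Lipschitz constant of $\psi'$ on $[-1,1]$. Take $\delta,K$ from Lemma 2 and put $b=\min\{\delta,m\}/\ell$. For $\varepsilon>0$, solve
$$\Lambda\dot w=-Mw+f,\qquad w(0)=0,\qquad\Lambda=\mathrm{diag}(\psi'(w_i)+\varepsilon).$$
Then $v=\dot w$ is locally Lipschitz, $v(0)=0$, and
$$\frac d{dt}(\Lambda v)=-Mv+\dot f-\dot Mw.$$
If $\|v\|\le b$ on $[0,\tau]$ and $b\tau\le1$, Lemma 2 gives
$$\|v\|\le\rho(\tau):=K([f]_\tau+[M]_\tau b\tau)\quad\text{on }[0,\tau].$$
Choose $T$ so that $\rho(T)<b$, $bT\le1$, and $\|u\|\le1$ on $[0,T]$. By continuation, $w$ exists on $[0,T]$ and $[w]_\tau\le\rho(\tau)$ for all $\tau\le T$, independently of $\varepsilon$.

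Let $\varepsilon\to0$ in $\psi(w)+\varepsilon w=\int_0^t(f-Mw)$. The Arzelà–Ascoli theorem provides a flat, $b$-Lipschitz $w$ such that $\psi(w)$ solves (6). For $B=B_\phi(g,\psi(w))$, one has
$$\begin{aligned}\dot B={}&-(u-w)^TM(u-w)\\&-\sum_i\dot w_i\big[\psi(u_i)-\psi(w_i)-\psi'(w_i)(u_i-w_i)\big]\\\le{}&-(m-b\ell/2)\|u-w\|^2\le0.\end{aligned}$$
As $B(0)=0$, it follows that $u=w$ on $[0,T]$.

Case 2: $q<1/2$, so $\alpha<1$. We use a scaling argument in the style of [15], beginning with the following claim.

*There is $\delta_0>0$, depending only on $m$ and $\phi_0$, with this property. Let $M_0$ and $d$ be constant, with $M_0+M_0^T\ge2mI$. If $\dot\gamma=-M_0\phi_0(\gamma)+d$ on $(-\infty,0]$ and $\|\phi_0(\gamma(s))\|\le\delta_0|s|^\alpha+O(1)$, then $\gamma$ is constant.*

To prove it, let $\gamma^*$ be the equilibrium, $W=B_{\phi_0}(\gamma,\gamma^*)$, and $\Delta=\|\phi_0(\gamma)-\phi_0(\gamma^*)\|$. Then $\dot W\le-m\Delta^2$. If $W(s_0)>0$, then $\Delta$ is bounded away from zero for $s\le s_0$, so $W\to\infty$ as $s\to-\infty$. For large $W$, one has $W\le C\Delta^{2+1/\alpha}$, where $C$ depends only on $\phi_0$. Integrating $\dot W\le-m(W/C)^{2\alpha/(2\alpha+1)}$ backward gives $\liminf_{s\to-\infty}\Delta/|s|^\alpha\ge2\delta_0$ for a suitable $\delta_0(m,\phi_0)>0$. This proves the claim.

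Now extend $g$ and $f$ by zero, and $M$ by $M(0)$, to $t<0$. If $u$ is not flat, there is $\delta_1\in(0,\delta_0]$ with $[u]_\tau>\delta_1$ for every $\tau>0$. Among the pairs $(t,\tau)$ satisfying
$$0\le t\le1/k,\qquad\tau>0,\qquad\|u(t)-u(t-\tau)\|\ge\delta_1\tau^\alpha,$$
choose $(t_k,\tau_k)$ with the largest $\tau$. Such a pair exists by continuity, and $\tau_k\to0$. For $s\le0$, set
$$U_k(s)=\tau_k^{-\alpha}u(t_k+\tau_ks),\qquad v_k=U_k-U_k(0).$$
By construction,

$$\|v_k(-1)\|\ge\delta_1,\qquad\|v_k(s)-v_k(s')\|\le\delta_1|s-s'|^\alpha\quad\text{if }|s-s'|>1. \tag{7}$$

Comparing both $s$ and $0$ with $s-2$ shows that the $v_k$ are locally uniformly bounded. With $\psi_k=\phi_{\tau_k}^{-1}$ and $d_k=\tau_k^{-\alpha}\dot g(t_k)$, equation (6) becomes

$$\frac d{ds}\psi_k(U_k)=-M(0)v_k+d_k+o(1) \tag{8}$$

locally uniformly as $k\to\infty$. Here we used that the rescaled increment of $f$ is at most $[f]_{1/k}|s|^\alpha$, and that
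$$\|(M(t_k+\tau_ks)-M(t_k))U_k(0)\|\le C|s|^\alpha\|u(t_k)\|.$$

Pass to a subsequence on which each $U_{k,i}(0)$ converges in $[-\infty,\infty]$. Let $S$ be the set of indices with finite limits.

For $i\notin S$, (4) gives $\psi_k'(U_{k,i})=(1+o(1))A_{k,i}$ locally uniformly, where $A_{k,i}=k_0|U_{k,i}(0)|^{1/\alpha}\to\infty$. By (8),
$$v_{k,i}(s)=(1+o(1))\,s\,d_{k,i}/A_{k,i}+o(1).$$
Then (7) gives $\limsup_k|d_{k,i}|/A_{k,i}\le\delta_1|s|^{\alpha-1}$ for every $s<-1$. Since $\alpha<1$, this limit is zero, and $v_{k,i}\to0$ locally uniformly.

For $i\in S$, the functions $\psi_k(U_{k,i})$ are locally uniformly bounded. Integrating (8) over $[-1,0]$ shows that $d_{k,i}$ is bounded. Along a further subsequence, $\psi_k(U_k)_S$ therefore converges locally uniformly to a solution of $\dot\gamma=-M_{SS}(0)\phi_0(\gamma)+d$ for some constant $d$. By (7) and the claim, $\gamma$ is constant. Hence $v_k(-1)\to0$, contradicting (7). ■

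The next lemma describes how each player starts to move.

Lemma 4: Under Assumptions 2 and 3, let $x$ solve (3) and put $u=-\dot x$. For each $i$, either $u_i$ is flat, or there are $C_i\ne0$ and $\sigma(i)\in[0,\alpha]$ such that

$$u_i\sim C_it^{\sigma(i)},\qquad t\dot u_i/u_i\to\sigma(i)\qquad(t\downarrow0). \tag{9}$$

The alternative that holds, and the constants in (9), are the same for all solutions starting at $x(0)$.

Proof: Let $g=G(x)$, so that $\dot g=-H(x(t))u$. By Assumption 3, $H(x(t))$ equals $H_0+H_1t^\alpha$ plus a flat function. The matrices $H_0,H_1$ are determined by $x(0)$, and $H_1=0$ if $\alpha<1$.

Step 1: Exponents below $\alpha$. Put $\sigma_l=\alpha(1-q^l)$. Then $\sigma_{l+1}=q(1+\sigma_l)$ and $\sigma_{l+1}-\sigma_l=q^{l+1}$. We show inductively that there are vectors $u^l$, determined by $x(0)$, such that

$$u=\sum_{l\le k}u^lt^{\sigma_l}+o(t^{\sigma_k}) \tag{10}$$

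for every $k$. The case $k=0$ is continuity. If (10) holds for $k$, then

$$\begin{aligned}\dot g&=-\sum_{l\le k}H_0u^lt^{\sigma_l}+o(t^{\sigma_k}),\\ g&=\sum_{l\le k+1}g^lt^{\sigma_l/q}+o(t^{\sigma_{k+1}/q}),\end{aligned} \tag{11}$$

where $g^0=g(0)$ and $g^{l+1}=-H_0u^l/(1+\sigma_l)$.

Fix $i$. If $g_i^0=\dots=g_i^k=0$, then $u_i=\phi_0(g_i^{k+1})t^{\sigma_{k+1}}+o(t^{\sigma_{k+1}})$. Otherwise, let $l\le k$ be the first index with $g_i^l\ne0$. We claim that

$$u_i=C_it^{\sigma_l}+\beta_it^\alpha+r_i,\qquad r_i(0)=0,\qquad\dot r_i=o(t^{\alpha-1}), \tag{12}$$

where $C_i\ne0$ and $\beta_i$ are determined by $x(0)$, and $\beta_i=0$ if $\alpha<1$.

For $l=0$, this holds because $u_i$ is $C^1$ near $0$. For $l\ge1$, (11) expresses each of $g_i$ and $\dot g_i$ as its leading term times $1+\mathrm{const}\cdot t^{q^l}+o(t^{q^l})$. Moreover,
$$\phi'(g_i)=q\eta_2|g_i|^{q-1}(1+O(t^{p-q})),\qquad p-q>1/2\ge q^l.$$
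Thus
$$\dot u_i=\sigma_l\phi_0(g_i^l)\,t^{\sigma_l-1}\big(1+\mathrm{const}\cdot t^{q^l}+o(t^{q^l})\big).$$
Since $\sigma_l+q^l=\alpha+(1-\alpha)q^l$, this proves (12). In either case, (10) follows for $k+1$.

Let $P$ be the set of $i$ with $g_i^l\ne0$ for some $l$, and let $Z$ be its complement. On $P$, (12) implies (9). On $Z$, all $u^l$ and $H_0u^l$ vanish. The vector $g_Z$ solves (6) with
$$M=H_{ZZ}(x(t)),\qquad f=-H_{ZF}(x(t))u_F\big|_{F=P}.$$
The terms of order $t^{\sigma_l}$ in $f$ cancel because $(H_0u^l)_Z=0$. By (12), (F1), and (F2), $f$ equals $d\,t^\alpha$ plus a flat function, where
$$d=-(H_0)_{ZP}\beta_P-(H_1)_{ZP}u_P(0).$$
If $\alpha<1$, then $d=0$ and Lemma 3 completes the proof.

Step 2: The exponent $\alpha=1$. From (6),
$$\frac d{dt}\sum_{i\in Z}\Phi(g_i)\le\frac{\|f\|^2}{4m}=O(t^2).$$
Hence $\zeta=g_Z/t^2$ is bounded, and
$$t\dot\zeta=-2\zeta-M(0)\phi_0(\zeta)+d+o(1).$$
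The map $w\mapsto2\phi_0^{-1}(w)+M(0)w$ is continuous and strongly monotone, hence bijective. There is thus a unique $\zeta^*$ with $2\zeta^*+M(0)\phi_0(\zeta^*)=d$.

The bounded function $W=B_{\phi_0}(\zeta,\zeta^*)$ satisfies $t\dot W\le-2W+o(1)$. Integrating $\frac d{dt}(t^2W)\le o(t)$ from $0$ gives $\zeta\to\zeta^*$, and then $\dot g_Z/t\to2\zeta^*$.

If $\zeta_i^*\ne0$, it follows that $\dot u_i\to\phi_0(\zeta_i^*)$, so (9) holds with $\sigma(i)=1$. Move these components into the forcing of the remaining set $Z'=\{i\in Z:\zeta_i^*=0\}$. By (F1) and (F2), the new forcing is a flat function plus
$$\big(d-M(0)\phi_0(\zeta^*)\big)_{Z'}\,t=2\zeta^*_{Z'}t=0.$$
Lemma 3 shows that $u_{Z'}$ is flat. ■

Theorem 1: Under Assumptions 1–3, system (3) has exactly one solution from every initial state. Algorithm (1) and (2) has exactly one solution from every state with $x(0)\in\Omega$ and $y_i(0)=x(0)$ for all $i$.

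Proof: By Lemma 1 and time invariance, it suffices to show that two solutions $x,\tilde x$ of (3) with $x(0)=\tilde x(0)$ agree on some interval $[0,T]$. Put $z=x-\tilde x$, $u=-\dot x$, $\tilde u=-\dot{\tilde x}$, and
$$\lambda_i=\int_0^1\psi'(\theta u_i+(1-\theta)\tilde u_i)\,d\theta.$$
With $\Lambda=\mathrm{diag}(\lambda_i)$, one has $\Lambda\dot z=-(G(x)-G(\tilde x))$. We define modified weights $\hat\lambda_i$ according to Lemma 4.

If (9) holds for $i$, it holds for both solutions with the same constants. Then (4) gives $t\dot\lambda_i/\lambda_i\to\sigma(i)/\alpha\le1$. Set $\hat\lambda_i=\lambda_i$, so that $\dot{\hat\lambda}_i\le2\hat\lambda_i/t$ for small $t$.

Otherwise, $u_i$ and $\tilde u_i$ are flat. Since $(\psi')^\alpha$ is locally Lipschitz, the triangle inequality in $L^{1/\alpha}(d\theta)$ shows that $\lambda_i^\alpha$ is flat. Set
$$\hat\lambda_i(t)=\min_{s\in[0,T]}\big(\lambda_i(s)+\tfrac m2|t-s|\big).$$
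This function is $m/2$-Lipschitz. Evaluating at a minimizing $s$ gives
$$\hat\lambda_i^\alpha\le\lambda_i^\alpha\le\big(1+(2/m)^\alpha[\lambda_i^\alpha]_T\big)\hat\lambda_i^\alpha.$$

For small $T$, we can therefore write $\hat\Lambda=D\Lambda$, where $D(t)$ is diagonal and $\|D-I\|\le m/(2L)$. The function $E=z^T\hat\Lambda z$ satisfies, almost everywhere on $(0,T]$,

$$\dot E=-2z^TD(G(x)-G(\tilde x))+z^T\dot{\hat\Lambda}z\le-\frac m2\|z\|^2+\frac2tE. \tag{13}$$

Thus $E/t^2$ is nonincreasing. It tends to zero as $t\downarrow0$, because $z=o(t)$. Hence $E\equiv0$, and (13) gives $z\equiv0$. ■

Remark 2: If $H$ is symmetric and locally Lipschitz, uniqueness for (3) follows for every $q$ from an energy argument of the kind used in [8]–[10]. One applies Gronwall's inequality to $w^TH(x)^{-1}w$, where $w=G(x)-G(\tilde x)$. The next theorem shows that this conclusion fails without symmetry when $q\ge1/2$.

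For $s=k+\beta$ with $k$ an integer and $0<\beta\le1$, let $\mathrm{Lip}(s)$ denote the class $C^{k,\beta}_{\rm loc}$. In particular, $\mathrm{Lip}(3)=C^{2,1}_{\rm loc}$.

Theorem 2: For any $0<q<1<p$ and $\eta_1,\eta_2,c_0>0$, there is a three-player game with costs in $\mathrm{Lip}(2+\alpha)$ that satisfies Assumption 2 and has the following property. The origin belongs to $\Omega$, and two solutions of (3) start there and reach the NE at different times. By Lemma 1, the same occurs for (1) and (2), with exact initial estimates, on every graph satisfying Assumption 1.

Proof: Player 3 acts as a clock that drives the other two into parametric resonance in logarithmic time. As in [13], the oscillations accumulate at the initial instant.

Step 1: A growing mode. Let
$$M=\begin{bmatrix}\delta&1\\-1&\delta\end{bmatrix},\qquad D(\theta)=\mathrm{diag}(1+\sin^3\theta\cos\theta,\ 1-\sin\theta\cos^3\theta).$$
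The diagonal entries $D_i$ are positive. For $\delta=0$, the equation $dw/d\theta=-MDw$ has the solution
$$\exp\Big(\int_0^\theta\sin^2s\cos^2s\,ds\Big)[\cos\theta,\ \sin\theta]^T.$$
The system matrix has trace zero, so its Floquet multipliers are $e^{\pm\pi/4}$. Fix $\delta\in(0,1)$ so small that a real multiplier larger than $1$ persists. There is then a solution $e^{\mu\theta}\Pi(\theta)$, where $\mu>0$ and $\Pi$ is smooth, periodic, and nowhere zero.

Put $\nu=\alpha/4$, $\omega=(1+\alpha+\nu)/\mu$, and $\theta=\omega\ln t$. Then $w(t)=t^{1+\alpha+\nu}\Pi(\theta)$ satisfies $\dot w=-(\omega/t)MDw$.

Step 2: Realizing the gains. We seek $g_i=t^{1+\alpha}\zeta_i>0$ with $\phi(g+w)-\phi(g)=(\omega/t)Dw$. By (5), it suffices that
$$\int_0^1\phi_t'\big(\zeta_i+s\,t^\nu\Pi_i(\theta)\big)\,ds=\omega D_i(\theta).$$
Regard $t^\nu$ and $t^\kappa$ as independent parameters. When both vanish, this equation is $q\eta_2\zeta_i^{q-1}=\omega D_i(\theta)$, which has a simple positive root. For small $t$, the implicit function theorem gives a positive solution that is smooth in $(\theta,t^\nu,t^\kappa)$ and periodic in $\theta$. Consequently, for all $k\ge0$,

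$$\begin{gathered}g^{(k)}=O(t^{1+\alpha-k}),\qquad(\phi(g))^{(k)}=O(t^{\alpha-k}),\\ \dot w=-M(\phi(g+w)-\phi(g)).\end{gathered} \tag{14}$$

Choose $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, with all positive powers of $\chi$ smooth. The usual cutoff built from $e^{-1/s}$ has this property. For small $t_1>0$, let $h=t_1^{1+2\nu}$ and $t_2=t_1+h$, and define
$$\hat g=\chi\Big(\frac{t-t_1}h\Big)g,\qquad X=-\int_0^t\phi(\hat g),\qquad F=\hat g-MX.$$
The functions $X$ and $F$ are smooth for $t>0$ and constant for $t\ge t_2$. With $C$ independent of $t_1$,

$$\|X\|+\|F\|\le C\min\{t,t_2\}^{1+\alpha},\qquad\|\dot F\|\le Ct_1^{\alpha/2}. \tag{15}$$

The function $X$ solves $\dot X=-\phi(MX+F)$ from $X(0)=0$. By (14), so does $\tilde X=X+M^{-1}w$ on $[0,t_1]$.

Step 3: The game. Fix $0<\rho<\psi(c_0)$ and put
$$\tau(s)=\int_0^s\frac{dr}{\phi(\rho-r)},\qquad\bar s=\tau^{-1}(t_2).$$
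For small $t_1$, one has $\bar s<\rho/2$. The function $\hat F(s)=F(\tau(\min\{s,\bar s\}))$ is smooth for $s>0$. For $i=1,2$, let
$$K_i=x_i\,\chi(x_i^2/x_3^2-1)\,\hat F_i(x_3)\quad\text{if }x_3>0,$$
and let $K_i=0$ otherwise. Let $\vartheta$ be smooth and convex, with bounded derivative, and zero exactly on $(-\infty,0]$. For $R>0$, define
$$J_1=\tfrac\delta2x_1^2+x_1x_2+K_1,\qquad J_2=\tfrac\delta2x_2^2-x_1x_2+K_2,$$
$$J_3=\int_0^{x_3}\big(s-\rho+R\,\vartheta(s-\bar s)\big)\,ds.$$

As a function of $(x_i,x_3)$, $K_i$ is smooth away from the origin and supported in the cone $|x_i|\le\sqrt2x_3$. By (14), its derivatives of order $k$ are $O(\|(x_i,x_3)\|^{2+\alpha-k})$ near the origin. The costs therefore belong to $\mathrm{Lip}(2+\alpha)$.

For $x_3>0$, one has $\partial K_i/\partial x_i=\chi_1(x_i/x_3)\hat F_i(x_3)$, where $\chi_1$ is smooth, compactly supported, and equal to $1$ on $[-1,1]$. By (15), the gradient of this function is $O(t_1^{\alpha/2})$, uniformly in $x$. Thus
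$$H=\mathrm{diag}(M,G_3')+O(t_1^{\alpha/2}),$$
where $G_3'\ge1$ is bounded. For small $t_1$, Assumption 2 holds with $m=\delta/2$ for every $R$. Also $G(0)=[0,0,-\rho]^T$, so $0\in\Omega$.

The third equation of (3) is autonomous and monotone. Its unique solution from $0$ is nondecreasing and satisfies $\tau(x_3(t))=t$ for $t\le t_2$. For small $t_1$, both $X$ and $\tilde X$ lie in the region $|x_i|\le x_3$. Hence $(X,x_3)$ solves (3) for all $t\ge0$, and $(\tilde X,x_3)$ solves it on $[0,t_1]$. Continue the latter as any solution of (3).

Step 4: The settling times. At $t_1$, the solutions are at distance at least $c\,t_1^{1+\alpha+\nu}$, where $c>0$ is independent of $t_1$. For $i=1,2$, and independently of $R$,
$$|G_i(x)|\le C(|x_1|+|x_2|+t_1^{1+\alpha}).$$
As long as $x_1,x_2=O(t_1^{1+\alpha})$, these two players have speed $O(t_1^\alpha)$. They therefore move by $O(t_1^{1+\alpha+2\nu})$ during $[t_1,t_2+h]$, which also preserves the assumed bound. Fix $t_1$ so small that the two solutions still differ at $t_2+h$.

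As $R\to\infty$, the zero $x_3^*$ of $G_3$ decreases to $\bar s$. By convexity of $G_3$, player 3 travels from $\bar s$ to $x_3^*$ in time at most
$$(x_3^*-\bar s)\int_0^1\frac{ds}{\phi((\rho-\bar s)s)}.$$
This is less than $h$ for large $R$. Since $\hat g=0$ after $t_2$, the first solution is at the NE at time $t_2+h$. The second is not. ■

Finally, the exactness of the estimates in Theorem 1 cannot be dropped.

Theorem 3: Consider two players joined by an edge of unit weight, with any $\phi$ and $\Psi$ as in (1) and (2). There is a game with $C^\infty$ costs, satisfying Assumption 2 with $m=1/2$ and $L=3/2$, and an initial state from which (1) and (2) have two solutions with different actions.

Proof: Take $J_1=x_1^2/2-x_1\Theta(x_2)$ and $J_2=x_2^2/2-x_2\Theta(x_1)$, with $\Theta$ chosen below. For $x_1=x_2=-z$, $y_{11}=y_{22}=a$, and $y_{12}=y_{21}=b$, the algorithm reads
$$\dot a=-\Psi(a-b),\qquad\dot b=-\Psi(2b-a+z),\qquad\dot z=\phi(a-\Theta(b)).$$
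Choose $a_0>b_0$ with $\Psi(2b_0-a_0)>2\Psi(a_0-b_0)$. With $z=0$, the orbit of the first two equations through $(a_0,b_0)$ is locally a smooth graph $a=\Theta(b)$ with $0<\Theta'<1/2$. Extend $\Theta$ smoothly from a neighborhood of $b_0$ so that $|\Theta'|\le1/2$. Assumption 2 then holds with the stated constants, and $z\equiv0$ gives one local solution.

Put $\gamma=a-\Theta(b)$. Near $(b,\gamma,z)=(b_0,0,0)$, the expression for $\dot\gamma$ is smooth and vanishes when $\gamma=z=0$. Its derivative in $z$ is $\Theta'\Psi'>0$. Thus
$$\dot\gamma=k_1\gamma+k_2z,\qquad\dot z=\phi(\gamma),$$
where $k_1$ is bounded and $k_2$ is bounded below by a positive constant.

For small $\varepsilon>0$, solutions from $(b_0,\varepsilon,\varepsilon)$ stay in this neighborhood on a common interval $[0,T]$ and have $\gamma,z>0$. By variation of constants, with $c>0$ independent of $\varepsilon$,
$$\gamma(t)\ge c\int_0^t\int_0^s\gamma(r)^q\,dr\,ds.$$
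For small $c'>0$, the function $c't^{2/(1-q)}$ satisfies the reverse inequality. Comparison at a first crossing gives $\gamma(t)>c't^{2/(1-q)}$. A subsequential limit as $\varepsilon\to0$ is a solution from $(b_0,0,0)$ with $z(t)>0$ on $(0,T]$. ■

Remark 3: For fixed $\eta_1,\eta_2$, the conditions of [1, Theorem 1] hold once the estimator gains exceed bounds determined by $m$, $L$, and the graph. In Theorem 2, these gains can be raised after the game is built. In Theorem 3, $m$ and $L$ are fixed in advance. Both kinds of branching therefore occur under all the hypotheses of that theorem.

**Illustrative example:** Take $p=2$, $q=1/2$, $\eta_1=2$, and $\eta_2=1.5$, as in [1]. Consider the quadratic game with
$$G(x)=\begin{bmatrix}1&2&0\\-2&1&2\\0&-2&1\end{bmatrix}x,\qquad G(x(0))=[1,0,0]^T.$$
The matrix is neither symmetric nor diagonally dominant. The initial state lies on two surfaces where (3) is not Lipschitz, and the motion is tangent to one of them. The recursion in Lemma 4 gives
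$$u_1\to3.5,\qquad u_2\sim1.5\sqrt7\,t^{1/2},\qquad u_3\sim1.5\cdot28^{1/4}\,t^{3/4}.$$
Two players start with unbounded acceleration, yet the trajectory is unique by Theorem 1.

The table lists the thresholds for (3) at three common exponents.

| $q$ | Branching is possible for costs in | Uniqueness holds for costs in |
|---|---|---|
| $1/3$ | $C^{2,1/2}$ | $C^{2,\beta}$, $\beta>1/2$ |
| $1/2$ | $C^{2,1}$ | $C^3$ |
| $2/3$ | $C^{3,1}$ | not settled here |

**Conclusion:** For $q\le1/2$, this letter determines how smooth a strongly monotone game must be for fixed-time gradient play with exact estimates to have unique trajectories. Under Assumption 2, uniqueness for (3) holds for all $C^3$ costs if and only if $q\le1/2$, and for all $C^{2,1}$ costs if and only if $q<1/2$. No $q\in(0,1)$ guarantees it for all $C^2$ costs. With inexact estimates, even $C^\infty$ costs permit branching. It remains open whether more than $2+q/(1-q)$ derivatives suffice for (3) when $q>1/2$.
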